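# Assigning the Spectrum of a Distributed Observer from a Single Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $m\ge2$ agents with a fixed, strongly connected neighbor graph estimates the state of a jointly observable system $\dot x=Ax$, $y_i=C_ix$, where $x\in\mathbb R^n$ and no $C_i$ is zero. All agents except agent $p$ run $n$-dimensional estimators with frozen gains. How large must agent $p$'s time-invariant estimator be if it alone is to assign the spectrum of the whole network? The construction of Wang and Morse uses dimension $n+m-1$. It is shown that, for almost all frozen gains, dimension $\max\{n,m-1\}$ suffices if $\operatorname{rank}C_p\ge2$, and $\max\{n,m\}$ suffices if $\operatorname{rank}C_p=1$. Conversely, on a directed cycle an estimator of dimension less than $m-1$ cannot even deliver arbitrary convergence rates, whatever the frozen gains. Among estimators whose state contains the estimate, the first bound is therefore exact in the worst case over graphs, and the second is within one of exact.

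## I. Introduction

The convergence rate of a classical observer is changed by changing one gain matrix. In a distributed observer the gains are spread over a network, and changing all of them means reprogramming every agent. The observer of Wang and Morse [1] avoids this. The gains of $m-1$ agents are chosen before the desired spectrum is known. The remaining agent, equipped with $m-1$ extra states, then places every eigenvalue of the network by itself. This paper asks how large that one agent's estimator has to be.

### A. The Problem

Agents $1,\dots,m$, with $m\ge2$, observe the system

$$\dot x=Ax,\qquad y_i=C_ix,\qquad x\in\mathbb R^n. \tag{1}$$

Agent $i$ senses $y_i$ and receives the estimates of the agents in a set $\mathcal N_i$, which does not include $i$. The neighbor graph $\mathbb N$ has an arc from $j$ to $i$ when $j\in\mathcal N_i$. Our **standing assumptions** are those of the main theorem of [1]: $\mathbb N$ is strongly connected, no $C_i$ is zero, and $(C,A)$ is observable, where $C=\operatorname{col}(C_1,\dots,C_m)$.

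Fix an agent $p$. Every other agent runs the estimator

$$\dot x_i=Ax_i+K_i(y_i-C_ix_i)+\sum_{j\in\mathcal N_i}F_{ij}(x_j-x_i),\qquad i\ne p. \tag{2}$$

The real matrices $K_i,F_{ij}$ are the *frozen gains*. Agent $p$ runs an extended estimator of dimension $n+k$,

$$\dot x_p=Ax_p+\bar C\bar z+\bar Dv,\qquad \dot{\bar z}=\bar A\bar z+\bar Bv,\qquad \bar z\in\mathbb R^k, \tag{3}$$

where $v$ stacks $C_px_p-y_p$ and the differences $x_p-x_j$, $j\in\mathcal N_p$. The problem is to find how small $n+k$ can be if every error spectrum is to be obtainable by changing only the real matrices $\bar A,\bar B,\bar C,\bar D$.

Throughout, "almost all" means outside a proper algebraic set, and $a^+=\max\{a,0\}$.

### B. Background

Park and Martins [2] showed that one estimator of dimension at most $n+m-1$ is enough for stability in discrete time. Wang and Morse [1] obtained free spectrum assignment with that dimension, by making the error system controllable from agent $p$ with index $m$ and applying the Brasch–Pearson theorem [3]. The same $m-1$ extra states are used in the distributed controller of [4].

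Other designs [5]–[8] reach any convergence rate with estimators of dimension $n$ or less, but their gains depend on the desired rate throughout the network. Theorem 2 shows that, on a directed cycle with $m\ge n+2$, this dependence cannot be confined to one agent.

For generic plants, compensators much smaller than those of [3] are known to exist [9], [10]. These results do not apply here, because the error system is not generic. For fixed $n$, large $m$ and $\operatorname{rank}C_p=2$, they would give fewer than $m/2$ extra states on a cycle, which Theorem 2 rules out.

We do borrow the main device of that literature, which is to linearize the pole placement map at a degenerate compensator [9]–[12]. The contributions here are a rank test for the existence of a suitable compensator of this kind, a proof that the test is passed for every graph and plant satisfying the standing assumptions, and the lower bound.

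## II. Observer Design Equations

Let $e_i=x_i-x$, $e=\operatorname{col}(e_1,\dots,e_m)$ and $u=\bar C\bar z+\bar Dv$. Then

$$\dot e=He+Bu,\qquad v=Ge,$$

where $H$ is affine in the frozen gains and $B$ inserts $u$ into the $p$th block. The *spectrum of the observer* is that of

$$\bar H=\begin{bmatrix}H+B\bar DG&B\bar C\\ \bar BG&\bar A\end{bmatrix}.$$

Call the frozen gains *regular* if $[B\ \ HB\ \cdots\ H^{m-1}B]$ is nonsingular. In that case the equation $\sum_{j=0}^mH^jBU_j=0$ determines $n\times n$ matrices $U_0,\dots,U_{m-1}$ from any nonsingular $U_m$. Put $U(s)=\sum_jU_js^j$. Then $X(s)=(sI-H)^{-1}BU(s)$ is a polynomial matrix of degree $m-1$. Since $H$ is similar to a block companion matrix of $UU_m^{-1}$, $\det U$ is a nonzero constant multiple of $\det(sI-H)$. Define

$$M=\begin{bmatrix}U\\ GX\end{bmatrix},\qquad 
\tilde M=\begin{bmatrix}U&0\\0&sI_k\\ GX&0\\0&I_k\end{bmatrix}.$$

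The matrix $M$ is unique up to a constant nonsingular right factor. For fixed $U_m$ it depends rationally on the frozen gains.

Let $\pi$ be a real monic polynomial of degree $nm+k$. Suppose that a real constant matrix $Q=[Q_1\ \ Q_2]$, with $Q_1$ square of order $n+k$, satisfies

$$\boxed{\det\big(Q\tilde M(s)\big)=t\,\pi(s)\quad\text{for some } t\neq0.} \tag{4}$$

Comparing leading coefficients shows that $Q_1$ is nonsingular. Set

$$\begin{bmatrix}\bar D&\bar C\\ \bar B&\bar A\end{bmatrix}=-Q_1^{-1}Q_2. \tag{5}$$

By the return difference identity, $\det(sI-\bar H)$ is a constant multiple of $\det(Q\tilde M)$, so it equals $\pi$. It is thus enough to solve the *design equation* (4).

## III. Observers with One Adjustable Agent

### A. A Sufficient Dimension

Write $\mathcal P_j$ for the polynomials of degree at most $j$, and $\bar{\mathbb C}=\mathbb C\cup\{\infty\}$. Spans, kernels and duals are complex unless they are called real. Let $\mathrm{ev}_\lambda$ denote evaluation at $\lambda$. On $\mathcal P_m$, evaluation at $\infty$ means taking the coefficient of $s^m$, and this defines $M(\infty)$.

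For a nonzero $r\in\mathbb R^n$ put $w(s)=M(s)r$ and

$$\mathcal S(\lambda)=\{(\phi,\xi)\in\mathcal P_m^*\times\mathbb C^n:\ \phi(w)=M(\lambda)\xi\},\qquad\lambda\in\bar{\mathbb C}, \tag{6}$$

where $\phi$ acts entrywise. This space always contains the multiples of $(\mathrm{ev}_\lambda,r)$, which we call *trivial*. The *defect* is

$$d(\lambda)=\dim\mathcal S(\lambda)-1.$$

A function of $\lambda$ has *level* $k$ if it is at most $k$ everywhere and at most $(k-1)^+$ at all but finitely many points. For functions given by the nullity of a polynomial matrix, the second bound need only be checked at one point.

**Proposition 1.** *Suppose that the frozen gains are regular, that $M(\lambda)$ is injective for all $\lambda\in\bar{\mathbb C}$, and that the defect has level $k$ for some $r$. Then (4) has a real solution for every real monic $\pi$ of degree $nm+k$.*

Define

$$\sigma=\min\{2,\operatorname{rank}C_p\},\qquad k^*=(m-n+1-\sigma)^+ .$$

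**Proposition 2.** *Under the standing assumptions, almost all frozen gains satisfy the hypotheses of Proposition 1 with $k=k^*$.*

These propositions are proved in Sections IV and V respectively. To build an observer, one picks the frozen gains at random, once. Whenever a new spectrum is wanted, one solves (4) and loads (5) into agent $p$. This gives the main result.

**Theorem 1.** *Let the standing assumptions hold, let $p$ be any agent, and let the dimension of (3) be*

$$n+k=\begin{cases}\max\{n,\,m-1\}&\text{if }\operatorname{rank}C_p\ge2,\\ \max\{n,\,m\}&\text{if }\operatorname{rank}C_p=1.\end{cases}$$

*Then for almost all frozen gains the following holds. For every list $\Lambda$ of $nm+k$ complex numbers closed under conjugation, there are real $\bar A,\bar B,\bar C,\bar D$ for which $\bar H$ has spectrum $\Lambda$.*

In particular, no extra state is needed when $m\le n$. Since there are finitely many choices of $p$, almost every network of $m$ estimators of type (2) allows any one of its agents to take over the role of agent $p$.

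The formulation in [1] also permits agents to receive their neighbors' measurements. If agent $p$ does so, $C_p$ can be replaced by the stack of $C_p$ and the $C_j$, $j\in\mathcal N_p$. The first bound then applies unless all of these agents measure the same scalar signal up to scale.

### B. A Necessary Dimension

The next result does not depend on the form of the estimators or on the dimensions of the frozen ones.

**Theorem 2.** *Let $\nu$ be the length of a shortest directed cycle through $p$. Let $\bar H=[H_{ij}]$ be any block matrix, with square diagonal blocks of orders $n_i\ge1$, such that $H_{ij}=0$ unless $j=i$ or $j\in\mathcal N_i$. Let $R$ be the spectral radius of the matrix $H_0$ obtained by deleting the $p$th block row and column. If $n_p\le\nu-2$, then $\bar H$ has an eigenvalue with real part at least $-(n_p+1)R$.*

**Proof of Theorem 2:** Let $\chi$ and $\chi_0$ be the characteristic polynomials of $\bar H$ and $H_0$, and let $N=\deg\chi_0$. Write $H_{p0}$ and $H_{0p}$ for the off-diagonal parts of the $p$th block row and column. By the definition of $\nu$, $H_{p0}H_0^jH_{0p}=0$ for $j+2<\nu$. Hence, as $s\to\infty$,

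$$\frac{\chi(s)}{\chi_0(s)}=\det\big(sI-H_{pp}-O(s^{1-\nu})\big)=\det(sI-H_{pp})+O(s^{n_p-\nu}).$$

If $n_p\le\nu-2$, the coefficient of $1/s$ is zero. That coefficient is the divided difference of $\chi$ at the roots of $\chi_0$. By the Hermite–Genocchi formula, it is a positive multiple of an average of $f=\chi^{(N-1)}$ over their convex hull, which lies in the disk $|s|\le R$.

Suppose that all roots of $\chi$ have real part less than $-(n_p+1)R$. By the Gauss–Lucas theorem, so do the $n_p+1$ roots $\rho_j$ of $f$. For $|s|\le R$,

$$|\arg(1-s/\rho_j)|\le\arcsin|s/\rho_j|<\frac{\pi}{2(n_p+1)}.$$

Thus $f(s)/f(0)=\prod_j(1-s/\rho_j)$ has positive real part on the disk, and its average cannot vanish. This is a contradiction. ∎

The number $R$ depends only on the frozen estimators. The slow mode also cannot be hidden in $\bar z$. Deleting the unobservable part of $(\bar C,\bar A)$ leaves the estimates unchanged, and afterwards every mode of $\bar H$ appears in $e$.

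On a directed cycle $\nu=m$, which gives the following.

**Corollary 1.** *Let the standing assumptions hold and let $\mathbb N$ be a directed cycle. Consider the least dimension of (3) for which some choice of frozen gains lets agent $p$ assign every spectrum. It equals $\max\{n,m-1\}$ if $\operatorname{rank}C_p\ge2$ or $m\le n$. Otherwise it is $m-1$ or $m$. The same statements hold if only arbitrarily fast convergence is required.*

## IV. Output Feedback Theory

This section proves Proposition 1 and makes no use of the network structure. We begin with a general position lemma, in which $\lambda$ may range over $\mathbb C$ or $\bar{\mathbb C}$.

**Lemma 1.** *Let $\mathcal V(\lambda)$ be the kernel of a polynomial matrix. Let $\theta_z(\lambda)$ be linear forms which are polynomial in $\lambda$ and linear in a real vector $z$. Suppose that their common kernel in $\mathcal V(\lambda)$ has the same dimension $c$ for every $\lambda$. If $\dim\mathcal V(\lambda)-c$ has level $j\ge1$, then for almost all $z$,*

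$$\dim\big(\mathcal V(\lambda)\cap\ker\theta_z(\lambda)\big)-c$$

*has level $j-1$.*

**Proof of Lemma 1:** Take the finitely many points where $\dim\mathcal V(\lambda)-c=j$, together with one other finite point $\lambda_*$. For almost all $z$, the form $\theta_z(\lambda)$ is nonzero on $\mathcal V(\lambda)$ at each of these points where $\dim\mathcal V(\lambda)>c$. The new function is then at most $j-1$ everywhere and at most $(j-2)^+$ at $\lambda_*$. ∎

Applying the lemma $j$ times cuts $\mathcal V(\lambda)$ down to the common kernel for all $\lambda$ at once.

For $\phi\in\mathcal P_m^*$, define $\phi_\lambda\in\mathcal P_{m-1}^*$ by

$$\phi_\lambda(f)=\phi\big((s-\lambda)f\big),\qquad \phi_\infty(f)=\phi(f).$$

Then $\phi_\lambda=0$ exactly when $\phi$ is a multiple of $\mathrm{ev}_\lambda$. Consequently:

> **(★)** If $M(\lambda)$ is injective, the kernel of the map $(\phi,\xi)\mapsto\phi_\lambda$ on $\mathcal S(\lambda)$ consists of the trivial elements.

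**Proof of Proposition 1:** After a constant change of columns, $r$ is the first unit vector. By (★) and Lemma 1, there are real $z_1,\dots,z_k\in\mathcal P_{m-1}$ such that, for every $\lambda$, only the trivial elements of $\mathcal S(\lambda)$ satisfy $\phi_\lambda(z_1)=\dots=\phi_\lambda(z_k)=0$.

Let $\tilde w=\tilde M\operatorname{col}(r,z_1,\dots,z_k)$, and let $W$ be the matrix of its $m+1$ coefficient vectors. Let $M_1$ be $\tilde M$ without its first column. It has $n-1$ columns of degree $m$ and $k$ columns of degree one. Write $M_1(\infty)$ for the matrix of their leading coefficients. Column operations give

$$\Gamma(Q):=\det(Q\tilde M)=\det[\,Q\tilde w\ \ \ QM_1\,].$$

We claim that $[W\ \ M_1(\lambda)]$ is injective for every $\lambda\in\bar{\mathbb C}$. Suppose that $\phi(\tilde w)=M_1(\lambda)\eta$. The rows coming from $M$ give $(\phi,\xi)\in\mathcal S(\lambda)$, where $\xi=\operatorname{col}(0,\eta_1,\dots,\eta_{n-1})$. The remaining rows give $\phi_\lambda(z_j)=0$ for all $j$. So $(\phi,\xi)$ is trivial, and it is zero because $\xi_1=0$. The remaining entries of $\eta$ then vanish too.

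By the claim, the forms $\eta\mapsto qM_1(\lambda)\eta$, where $q$ is a real row with $qW=0$, have zero common kernel on $\mathbb C^{n+k-1}$. The constant function $n+k-1$ has level $n+k$. Lemma 1 therefore supplies a real $Q_0$ with $n+k$ rows such that $Q_0\tilde w=0$ and $P=Q_0M_1$ is injective at every point of $\bar{\mathbb C}$.

Thus $\Gamma(Q_0)=0$, and the derivative of $\Gamma$ at $Q_0$ is

$$\Delta\mapsto\det[\,\Delta\tilde w\ \ \ P\,].$$

Since $W$ is injective, $f=\Delta\tilde w$ ranges over all real vectors in $\mathcal P_m^{n+k}$.

We have $\det[f\ \ P]=0$ exactly when $f=Ph$ for a rational vector $h$. Injectivity of $P$ at finite points forces $h$ to be polynomial. Injectivity at $\infty$ forces its first $n-1$ entries to be constant and its last $k$ entries to have degree at most $m-1$. The rank of the derivative is therefore

$$(n+k)(m+1)-(n-1)-km=nm+k+1 .$$

Hence $\Gamma$ is a submersion at $Q_0$ into the real polynomials of degree at most $nm+k$. Its image contains a neighborhood of zero, and so contains $t\pi$ for small $t\ne0$. ∎

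## V. Analysis

Call frozen gains *good* if they satisfy the hypotheses of Proposition 1 with $k=k^*$. The main task is to exhibit one good choice. We use diagonal coupling gains, so that each of the $n$ coordinates has its own scalar consensus network.

### A. Scalar Networks

A *weighting* assigns a number $f_{ij}$ to each arc $j\to i$, including the arcs entering $p$. Put $f_{ij}=0$ for all other pairs. With indices running over the agents other than $p$, define a matrix $L$, a row $g$ and a column $h$ by

$$L_{ii}=\sum_{j\in\mathcal N_i}f_{ij},\qquad L_{ij}=-f_{ij}\ \ (i\ne j),\qquad g_j=f_{pj},\qquad h_i=f_{ip}.$$

Then $L\mathbf 1=h$, where $\mathbf 1$ is the vector of ones.

For positive weights, strong connectivity makes $L$ a nonsingular M-matrix. The entry $(L^{-1})_{ji}$ is nonnegative, and it is positive if $i=j$ or some path from $i$ to $j$ avoids $p$. Hence every entry of $gL^{-1}$ is positive.

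Whenever $\det L\ne0$, define the polynomials

$$\alpha(s)=\frac{\det(sI+L)}{\det L},\qquad \beta(s)=\alpha(s)\,g(sI+L)^{-1}\mathbf 1,$$

and their Bezoutian

$$b(\lambda,s)=\frac{\beta(\lambda)\alpha(s)-\alpha(\lambda)\beta(s)}{s-\lambda}.$$

Here $\alpha(0)=1$, and $b$ has degree at most $m-2$ in each variable. Let $b(\infty,s)$ be the coefficient of $\lambda^{m-2}$, which is $\beta(s)/\det L$.

**Lemma 2.** *Let $\kappa_1,\dots,\kappa_n$ be nonzero reals. There are $n$ positive weightings, indexed by $l$, with the following properties.*

*(a) $\alpha_l$ and $\beta_l$ are coprime for each $l$.*

*(b) The $\alpha_l$ span a space of dimension $\min\{n,m\}$.*

*(c) The codimension in $\mathcal P_{m-2}$ of the span of the $b_l(\lambda,\cdot)$ has level $(m-n)^+$. It equals $(m-n-1)^+$ at $\lambda=0$ and at $\lambda=\infty$.*

*(d) If $\zeta=\sum_l\kappa_l(\alpha_l-1)/s$ is added to this span, the codimension has level $(m-n-1)^+$.*

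**Proof of Lemma 2:** We first show that (a) and (b) hold for almost all weightings. For each it is enough to give one example.

Since $s\beta/\alpha=g\mathbf 1-g(sI+L)^{-1}h$, property (a) holds if $(g,L,h)$ is controllable and observable. By Lin's theorem [13], a pair with a prescribed zero pattern and unconstrained diagonal is controllable for almost all entries if every state can be reached from the input in the graph of the pattern. This theorem and its dual give a controllable and observable triple $(\tilde g,\tilde L,\tilde h)$ with the sign pattern of a positive weighting and with $\tilde L$ strictly diagonally dominant.

The vector $\tilde L^{-1}\tilde h$ is positive. Let $D$ be the diagonal matrix with these entries. The triple $(g,L,h)=(\tilde gD,D^{-1}\tilde LD,D^{-1}\tilde h)$ satisfies $L\mathbf 1=h$, so it comes from a weighting. This is the example for (a).

For (b), fix a spanning tree directed away from $p$. Positive weights $t_i$ on the tree, with zero weights elsewhere, give $\alpha=\prod_{i\ne p}(1+s/t_i)$. Such polynomials span $\mathcal P_{m-1}$, so $n$ of them can be chosen to satisfy (b).

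Now fix $q\in\mathcal N_p$. Choose polynomials $\gamma_l=\prod_{i\ne p,q}(s+t_{il})$, with $t_{il}>0$, such that:

- they are pairwise coprime;
- any $\min\{n,m-1\}$ of them are linearly independent;
- if $m\ge n+2$, then $\gamma_1/(s-\mu),\gamma_1,\dots,\gamma_n$ are linearly independent, where $\mu$ is a root of $\gamma_1$.

They can be chosen one at a time, because such products contain an open set of monic polynomials of degree $m-2$.

In weighting $l$, put $t_{il}$ on the tree arc entering $i\ne p,q$, put $\varepsilon/\gamma_l(0)$ on the tree arc entering $q$, put $1$ on the arc $q\to p$, and put zero elsewhere. Then $\det L_l=\varepsilon$. At $\varepsilon=0$, row $q$ of $L_l$ vanishes and $g_l(sI+L_l)^{-1}\mathbf 1=1/s$. So as $\varepsilon\downarrow0$,

$$\varepsilon\alpha_l\to s\gamma_l,\qquad \varepsilon\beta_l\to\gamma_l,\qquad \varepsilon^2b_l\to\gamma_l(\lambda)\gamma_l(s),\qquad \varepsilon\zeta\to\sum_l\kappa_l\gamma_l. \tag{7}$$

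For each $\varepsilon$, perturb the weightings so that they are positive and satisfy (a) and (b), by so little that (7) still holds.

At any $\lambda$, at most one of the limits $\gamma_l(\lambda)\gamma_l(s)$ is zero, and none is zero at $0$ or $\infty$. These limits thus span at least $\min\{n-1,m-1\}$ dimensions everywhere, and $\min\{n,m-1\}$ dimensions at $0$ and $\infty$. Adding $\sum_l\kappa_l\gamma_l$ restores the missing $\gamma_l$ and gives $\min\{n,m-1\}$ dimensions everywhere. Since $\bar{\mathbb C}$ is compact, these lower bounds persist for small $\varepsilon$. This proves (c) and the bound in (d) that must hold everywhere.

It remains, when $m\ge n+2$, to find one point where the span in (d) has dimension $n+1$. Take a root $\lambda$ of $\beta_1$ which tends to $\mu$. By (a), $b_1(\lambda,s)$ is a nonzero multiple of $\beta_1(s)/(s-\lambda)$. After rescaling, the $n+1$ polynomials tend to

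$$\gamma_1/(s-\mu),\quad\gamma_2,\ \dots,\ \gamma_n,\quad\textstyle\sum_l\kappa_l\gamma_l,$$

which are independent. ∎

### B. Construction of Good Gains

Given such weightings, let $F_{ij}$ be the diagonal matrix whose $l$th entry is the weight of $j\to i$ in weighting $l$. We keep from $v$ only the signals $\sum_{j\in\mathcal N_p}F_{pj}(e_p-e_j)$ and $C_pe_p$. This can only enlarge $\mathcal S(\lambda)$ and $\ker M(\lambda)$, so it suffices to verify goodness for the reduced $M$. Goodness is also unaffected by a change of basis in $\mathbb R^n$, by constant invertible row operations on $M$, and by rescaling time.

**Lemma 3.** *If $\operatorname{rank}C\ge2$ or $m>n$, good gains exist.*

**Proof of Lemma 3:** Write $k=k^*$.

*Step 1: choice of $r$ and the weightings.* Choose a real $r$ with $C_pr\ne0$. If $\operatorname{rank}C\ge2$, require also that

$$r\notin\{(\lambda I-A)\xi:\ \lambda\in\mathbb C,\ C\xi=0\}. \tag{8}$$

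This is possible because the set on the right is a polynomial image of a space of dimension at most $n-1$.

If $\sigma=2$, pick a nonzero row $\hat c$ in the row space of $C_p$ with $\hat cr=0$. Choose a basis in which all entries of $r$, and of $\hat c$ when it is defined, are nonzero. Take the weightings of Lemma 2 with $\kappa_l=\hat c_lr_l$ if $\sigma=2$, and $\kappa_l=1$ otherwise.

We use the gains $K_i$ and $F_{ij}/\tau$, where $\tau>0$ is small and the $K_i$ will be fixed in Step 4. After rescaling time, this is the network with data $\tau A,\tau K_i,F_{ij}$. At $\tau=0$ it splits into $n$ scalar networks, each controllable by Lemma 2(a). So the gains are regular for small $\tau$, and $M$ and $X$ can be taken continuous in $\tau$, with

$$M\big|_{\tau=0}=\begin{bmatrix}\operatorname{diag}(s\alpha_l)\\ \operatorname{diag}(s\beta_l)\\ C_p\operatorname{diag}(\alpha_l)\end{bmatrix}. \tag{9}$$

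Each $n\times n$ block $X_i$ of $X$ equals $I$ at $s=\tau=0$.

*Step 2: the points $\lambda\ne0$ when $\tau=0$.* Here $M(\lambda)$ is injective by Lemma 2(a). Eliminating $\xi$ from (6) shows that $\phi_\lambda$ annihilates

$$s\,b_l(\lambda,s)\quad(1\le l\le n)\qquad\text{and}\qquad\sum_lc_lr_l\alpha_l(s)$$

for every $c$ in the row space of $C_p$. A row with $cr\ne0$ gives a polynomial not divisible by $s$. If $\sigma=2$, the row $\hat c$ gives $s\zeta$.

By (★), $d(\lambda)$ is at most the codimension in Lemma 2(c) if $\sigma=1$, and at most that in Lemma 2(d) if $\sigma=2$. Thus $d(\lambda)\le k$ for all $\lambda\ne0$, and $d(\lambda_*)\le(k-1)^+$ at some $\lambda_*\ne0$. The second inequality persists for small $\tau$.

*Step 3: the limit as $(\lambda,\tau)\to(0,0)$.* For $i\ne p$,

$$(sI-\tau A+\tau K_iC_i)X_i=\sum_{j\in\mathcal N_i}F_{ij}(X_j-X_i).$$

Solving for the differences $X_p-X_j$ shows that the three blocks of $M$ are

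$$(sI-\tau A)X_p,\qquad \sum_{i\ne p}Y_i(sI-\tau A+\tau K_iC_i)X_i,\qquad C_pX_p.$$

Here $Y_i$ is diagonal, with $l$th entry $(g_lL_l^{-1})_i>0$, and $\sum_iY_i=\operatorname{diag}(\beta_l(0))$.

For finite $\lambda$, $d(\lambda)$ is the dimension of the space of solutions of (6) with $\phi(1)=0$. Describe such a $\phi$ by $\psi\in\mathcal P_{m-1}^*$, where $\psi(f)=\phi(sf)$.

Consider a sequence $(\lambda,\tau)\to(0,0)$ with $\tau>0$, and put $\delta=|\lambda|+\tau$. Pass to a subsequence along which $(\lambda,\tau)/\delta\to(\lambda_0,\tau_0)\ne(0,0)$. In (6), replace $\xi$ by $\xi/\delta$ and multiply the third block by $\delta$. The coefficients of the equations then converge. After subtracting $\operatorname{diag}(\beta_l(0))$ times the first block from the second, the limit equations are

$$(\lambda_0I-\tau_0A)\xi=\mathbf a(\psi),\qquad C_p\xi=0, \tag{10}$$

$$\mathbf b(\psi)+\tau_0\sum_{i\ne p}Y_iK_iC_i\xi=0, \tag{11}$$

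where

$$\mathbf a(\psi)_l=r_l\psi(\alpha_l),\qquad \mathbf b(\psi)_l=r_l\psi\big(s\,b_l(0,s)\big).$$

By Lemma 2, $\mathbf a$ has rank $\min\{n,m\}$ and $\mathbf b$ has rank $\min\{n,m-1\}$. Moreover $\mathbf a(\mathrm{ev}_0)=r$ and $\mathbf b(\mathrm{ev}_0)=0$.

*Step 4: choice of the $K_i$.* Choose a subspace $\Psi\subset\mathcal P_{m-1}^*$ of codimension $k$ as follows.

- If $k=0$, take the whole space.
- If $k>0$ and $\sigma=1$, take an $n$-dimensional subspace on which $\mathbf a$ and $\mathbf b$ are both injective.
- If $k>0$ and $\sigma=2$, take the span of such a subspace and $\mathrm{ev}_0$.

In every case $\mathbf a|_\Psi$ has rank $\min\{n,m-k\}$, and $\Psi\cap\ker\mathbf b\subset\mathbb C\,\mathrm{ev}_0$. We choose the $K_i$ so that, for every $(\lambda_0,\tau_0)\ne(0,0)$, equations (10) and (11) have no nonzero solution with $\psi\in\Psi$.

If $\tau_0=0$, then (11) gives $\psi=\theta\,\mathrm{ev}_0$ for a scalar $\theta$, and (10) gives $\lambda_0\xi=\theta r$. Since $C_pr\ne0$, the solution is zero whatever the $K_i$.

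If $\tau_0\ne0$, rescale $\xi$ and $\lambda_0$ so that $\tau_0=1$. Let $\mathcal V(\lambda_0)$ be the solution space of (10) in $\Psi\times\mathbb C^n$. The coefficient matrix of (10) has rank at least $\operatorname{rank}\mathbf a|_\Psi+\sigma$. Since $m-k\le n+\sigma-1$,

$$\dim\mathcal V(\lambda_0)\le n+(m-k)-\min\{n,m-k\}-\sigma\le n-1 .$$

So this dimension has level $n$ on $\mathbb C$.

Consider the real linear combinations of the entries of $\mathbf b(\psi)$ and of the $C_i\xi$, $i\ne p$. An element of $\mathcal V(\lambda_0)$ annihilated by all of them satisfies

$$\psi=\theta\,\mathrm{ev}_0,\qquad C\xi=0,\qquad(\lambda_0I-A)\xi=\theta r.$$

If $\operatorname{rank}C\ge2$, then $\theta=0$ by (8). Otherwise $\sigma=1$ and $k>0$, and $\theta=0$ because $\mathbf b$ is injective on $\Psi$. Observability then gives $\xi=0$.

Applying Lemma 1 $n$ times gives real matrices $E,E_i$ with $n$ rows such that $E\mathbf b(\psi)+\sum_{i\ne p}E_iC_i\xi$ is injective on every $\mathcal V(\lambda_0)$. Almost every row works at each stage, so $E$ can be taken nonsingular. The gains $K_i=Y_i^{-1}E^{-1}E_i$ have the required property.

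*Step 5: conclusion.* Suppose that there are $\tau\downarrow0$ and corresponding points $\lambda$ at which either $d(\lambda)>k$ or $M(\lambda)$ is not injective. Pass to a subsequence along which $\lambda$ converges in $\bar{\mathbb C}$.

A nonzero limit contradicts Step 2, by semicontinuity of rank. If the limit is zero, Steps 3 and 4 show that along a further subsequence (6) has no nonzero solution with $\phi(1)=0$ and $\psi\in\Psi$. Since $\Psi$ has codimension $k$, this gives $d(\lambda)\le k$. Taking $\psi=0$ shows that $M(\lambda)$ is injective. This is again a contradiction. Together with the bound at $\lambda_*$, it follows that the gains are good for small $\tau$. ∎

**Lemma 4.** *If $\operatorname{rank}C=1$ and $m\le n$, good gains exist.*

**Proof of Lemma 4:** Here $k^*=0$. The row space of every $C_i$ is spanned by the same row $c$, and $(c,A)$ is observable. Take weightings from Lemma 2.

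Let $\mu_1,\dots,\mu_n$ be small distinct reals. Choose $K$ and a basis so that $A-Kc=\operatorname{diag}(\mu_l)$ and $c=(1,\dots,1)$, and choose the $K_i$ so that $K_iC_i=Kc$. Replacing $u$ by $u+Kce_p$ is a row operation on $M$. With diagonal coupling gains in this basis, the error system splits into controllable scalar networks, so the gains are regular.

Write $\alpha_l^*(s)=\alpha_l(s-\mu_l)$ and $\beta_l^*(s)=\beta_l(s-\mu_l)$. The blocks of $M$ may be taken to be

$$\operatorname{diag}\big((s-\mu_l)\alpha_l^*\big),\qquad\operatorname{diag}\big((s-\mu_l)\beta_l^*\big),\qquad(\alpha_1^*,\dots,\alpha_n^*).$$

Let $r$ have nonzero entries and put $\xi_l=r_l\eta_l$. In the variables $(\phi,\eta)$, the first two blocks of (6) define a space $\mathcal V(\lambda)$ which does not depend on $r$. The third block is the single equation

$$\sum_lr_l\big[\phi(\alpha_l^*)-\mathrm{ev}_\lambda(\alpha_l^*)\,\eta_l\big]=0. \tag{12}$$

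We apply Lemma 1 with $r$ as the parameter.

If every bracket in (12) vanishes, the first block gives $\phi_\lambda(\alpha_l^*)=0$ for all $l$. For small $\mu_l$, the $\alpha_l^*$ span $\mathcal P_{m-1}$ by Lemma 2(b). So $\phi_\lambda=0$, and the solution is trivial because $\alpha_l$ and $s\beta_l$ are coprime. The common kernel thus has dimension one.

It remains to show that $\dim\mathcal V(\lambda)-1$ has level one. On $\mathcal V(\lambda)$, the functional $\phi_\lambda$ annihilates

$$(s-\mu_l)\,b_l(\lambda-\mu_l,\,s-\mu_l),\qquad 1\le l\le n. \tag{13}$$

When all $\mu_l=0$, these polynomials span $s\mathcal P_{m-2}$ for every $\lambda$, by Lemma 2(c). For small $\mu_l$ they therefore span at least $m-1$ dimensions for every $\lambda$.

If $\lambda$ is none of the $\mu_l$, then $\phi$ determines $\eta$, and so $\dim\mathcal V(\lambda)\le2$. If $\lambda=\mu_l$, the first block also gives $\phi_\lambda(\alpha_l^*)=0$. Since $\alpha_l(0)=1$, this and (13) force $\phi_\lambda=0$ when the shifts are small. Apart from trivial solutions only $\eta_l$ is free, so again $\dim\mathcal V(\lambda)\le2$.

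At $\lambda=\infty$, the polynomials (13) are nonzero multiples of $(s-\mu_l)\beta_l^*$. They span $\mathcal P_{m-1}$ for almost all $\mu_1,\dots,\mu_n$. To see this, use Lemma 2(c) to label the weightings so that $\beta_1,\dots,\beta_{m-1}$ are independent, and specialize to $\mu_1=\dots=\mu_{m-1}=0$ and $\mu_m\beta_m(-\mu_m)\ne0$.

We may therefore choose small distinct $\mu_l$ with $\dim\mathcal V(\infty)=1$. Lemma 1 now gives $d\equiv0$ for almost all $r$. This also implies that every $M(\lambda)$ is injective. ∎

**Proof of Proposition 2:** Lemmas 3 and 4 give one good choice of frozen gains. Fix its $U_m$, its vector $r$, and a point $\lambda_*$ with $d(\lambda_*)\le(k^*-1)^+$. Now let the gains vary over the regular complex values.

Failure of the bound at $\lambda_*$ is an algebraic condition on the gains. The pairs (gains, $\lambda$) for which $d(\lambda)>k^*$ or $M(\lambda)$ is not injective are defined by the vanishing of minors, which are homogeneous in the projective coordinates of $\lambda$. Projection along the projective line preserves algebraic sets, so the corresponding gains also form an algebraic set.

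Neither set contains the good choice. Hence the real gains which are not good lie in a proper algebraic set. ∎

## VI. Concluding Remarks

Under the standing assumptions, the worst-case dimension of a single adjustable extended estimator is the maximum of $n$ and $m-1$, rather than their sum. This is exact when the adjustable agent has two independent measurements or when $m\le n$. When it has only one and $m>n$, a gap of one state remains. Theorem 1 is algebraic and applies unchanged in discrete time.

Two further questions are open. The first is the least dimension for a given graph, since Theorem 2 uses only the shortest cycle through $p$. The second is the size of the gains: the proof solves (4) near a degenerate compensator, so they may be large, and no bound on them is claimed.

## References

[1] L. Wang and A. S. Morse, "A distributed observer for a time-invariant linear system," *IEEE Trans. Automat. Control*, vol. 63, 2018. arXiv:1609.05800.

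[2] S. Park and N. C. Martins, "Design of distributed LTI observers for state omniscience," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[3] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Trans. Automat. Control*, vol. 15, 1970.

[4] F. Liu, L. Wang, D. Fullmer, and A. S. Morse, "Distributed feedback control of multi-channel linear systems," arXiv:1912.03890.

[5] A. Mitra and S. Sundaram, "Distributed observers for LTI systems," arXiv:1608.01429.

[6] W. Han, H. L. Trentelman, Z. Wang, and Y. Shen, "A simple approach to distributed observer design for linear systems," arXiv:1708.01459.

[7] W. Han, H. L. Trentelman, Z. Wang, and Y. Shen, "Towards a minimal order distributed observer for linear systems," arXiv:1708.02221.

[8] L. Wang, J. Liu, B. D. O. Anderson, and A. S. Morse, "Split-spectrum based distributed state estimation for linear systems," arXiv:2210.01232.

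[9] X. A. Wang, "Grassmannian, central projection, and output feedback pole assignment of linear systems," *IEEE Trans. Automat. Control*, vol. 41, 1996.

[10] J. Rosenthal and X. A. Wang, "Output feedback pole placement with dynamic compensators," *IEEE Trans. Automat. Control*, vol. 41, 1996.

[11] J. Rosenthal, J. M. Schumacher, and J. C. Willems, "Generic eigenvalue assignment by memoryless real output feedback," *Systems Control Lett.*, vol. 26, 1995.

[12] J. Leventides and N. Karcanias, "Global asymptotic linearisation of the pole placement map: A closed-form solution for the constant output feedback problem," *Automatica*, vol. 31, 1995.

[13] C.-T. Lin, "Structural controllability," *IEEE Trans. Automat. Control*, vol. 19, 1974.
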